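\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\dph}{d_{\rm pH}}
\newcommand{\dfr}{d_{\rm free}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Price of Port-Hamiltonian Structure in Robust Stabilization\\ via Dynamic State Feedback}
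\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much robustness is lost when a stabilizing state feedback has to preserve the port-Hamiltonian structure. For systems with $n\geq2$ states, energy matrix $E>0$ and no feedthrough, the optimal complex stability radius drops by a factor of at most $10\sqrt{\|E\|\tr E^{-1}}$ if dynamic feedback of order $n$ is allowed. For every $E$ this is sharp up to an absolute constant, even for controllers of arbitrary order, and for order at most $n-3$ the loss is unbounded. For all port-Hamiltonian descriptor systems, including those with singular $E$ or feedthrough, the optimal radius under structure-preserving dynamic feedback is obtained to any relative accuracy from a semidefinite program whose size depends only on the dimensions and the accuracy. The optimal distance to non-passivity, for the given Hamiltonian, is found in closed form.
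\end{abstract}

{\bf Keywords:} Port-Hamiltonian descriptor system, dynamic state feedback, distance to instability, distance to non-passivity, linear matrix inequality.

{\bf AMS subject classification:} 93B52, 93D09, 93B36, 15A22

\section{Introduction}\label{sec:intro}

Our subject is the robust stabilization of a linear port-Hamiltonian (pH) descriptor system
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $n$ states, $m$ inputs and constant real coefficients
\[
A=J-R,\quad B=G-P,\quad C=(G+P)^T,\quad D=S+N.
\]
Here $J$ and $N$ are skew-symmetric, and
\[
E\geq0,\qquad W=\bm{R&P\\P^T&S}\geq0,
\]
where $M\geq0$ ($M>0$) means that $M$ is symmetric and positive semidefinite (definite). The Hamiltonian is $\frac12x^TEx$. See \cite{MehU} for the theory and its applications.

Call a pencil \emph{admissible} if it is regular, has index at most one, and has all its finite eigenvalues in the open left half plane. Chu and Mehrmann \cite{ChuM} characterized when a static state feedback can make \eqref{sys} admissible, or strictly passive, and keep it pH. Output feedback is treated in \cite{ChuMout,ShiZ}. For $D=0$ the conditions for admissibility in \cite{ChuM} are already necessary for unrestricted feedback. As far as existence is concerned, the structure therefore costs nothing in that case. The paper \cite{ChuM} ends by asking how the feedback can be used to maximize the distances to instability and to non-passivity.

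Without the structural constraint, the largest distance to instability is characterized by a Riccati equation or a linear matrix inequality (LMI) \cite{HinPT,MasKOS}. For a given pH system, stability radii are studied in \cite{BenMPS1,BenMPS2,MehMS} and robust representations in \cite{BeaMV,BenPV,MehV}. Breiten and Karsai \cite{BreK} construct pH controllers with a guaranteed $H_\infty$ bound for specially chosen weights, and passivating state feedback with a quadratic cost is considered in \cite{GieJH}. We know of no earlier bound on the loss in the distance to instability that the structure causes.

The difficulty is that the structure and the robustness are certified by two different storage functions. Forcing them to coincide, as in \cite{SchGC}, is useless for a lossless plant with $E>0$ and $m<n$, because a structure-preserving feedback cannot make its energy decrease strictly in all directions. Expansions of the Youla parameter, as in \cite{Sch}, avoid a common storage function, but their accuracy at a given order depends on the plant.

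We allow state feedback of any order $\nu\geq0$,
\begin{equation}\label{fb}
u=F\xi+v,\qquad E_c\dot x_c=F_c\xi,\qquad \xi=\bm{x\\x_c}\in\R^{n+\nu},\qquad E_c\geq0.
\end{equation}
With $\Pi=[\,I_n\ \ 0\,]$ the closed loop is
\[
\cE\dot\xi=\cA\xi+\Pi^TBv,\quad y=(C\Pi+DF)\xi+Dv,\qquad
\cE=\bm{E&0\\0&E_c},\quad \cA=\bm{A\Pi+BF\\F_c}.
\]
Write $\He(M)=M+M^T$. The feedback is \emph{structure-preserving} if the closed loop is again of the form \eqref{sys}, that is, if
\[
\cW=\frac12\He\bm{-\cA&-\Pi^TB\\C\Pi+DF&D}\geq0.
\]
The case $\nu=0$ is that of \cite{ChuM}.

Fix a real restriction matrix $L$ with $n$ rows. The \emph{distance to instability}, or complex stability radius, $d$ of the closed loop is the infimum of the spectral norms $\|\Delta\|$ of the complex matrices for which the closed-loop pencil is not admissible after $A$ has been replaced by $A+L\Delta L^T$. The choice $L=I$ allows all perturbations of $A$, and $L=E^{1/2}$ measures perturbations in the energy norm. We consider three suprema of $d$, with values in $[0,\infty]$:
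\begin{itemize}
\item $\dfr$, over all feedbacks \eqref{fb};
\item $\dph$, over all structure-preserving feedbacks;
\item $d_\nu$, over all structure-preserving feedbacks of order at most $\nu$.
\end{itemize}
As in \cite{ChuM}, strict passivity means $\cW>0$. The smallest perturbation of the closed-loop coefficient matrix that violates this condition has norm $\lambda_{\min}(\cW)$. We call this number the \emph{distance to non-passivity}, compare \cite{BeaMV,MehV}. It refers to the given Hamiltonian.

We answer two questions.
\begin{itemize}
\item[] \textbf{Question 1}: How large can $\dfr/\dph$ be, and which controller order keeps the loss bounded?
\item[] \textbf{Question 2}: For a given system, how large can structure-preserving feedback make the two distances, and how is such a feedback found?
\end{itemize}
For $D=0$, $E>0$, $L=I$ and $n\geq2$, the worst-case ratio in Question~1 lies between $\chi/3$ and $10\chi$, where $\chi=\sqrt{\|E\|\tr E^{-1}}$. For $E=I$ it thus grows like $\sqrt n$. The same bounds hold in the energy norm for every $E$ of rank at least two, with $\chi=\sqrt{\rank E}$. Order $n$ suffices for the upper bound, whereas order at most $\rank E-3$ can be worse than $\dph$ by any factor. This is why we admit dynamic feedback. Question~2 is answered for all systems \eqref{sys} and all $L$, to any prescribed relative accuracy for instability and exactly for non-passivity.

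Section~\ref{sec:prelim} translates between feedbacks and matrix inequalities. Section~\ref{sec:main} contains the answers, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\im M$ for the range and $M^+$ for the Moore--Penrose inverse of $M$. An inequality \emph{on a subspace} refers to the restricted quadratic form, and the supremum of an empty set of positive numbers is $0$. We use Finsler's lemma in the following form: if a symmetric matrix $M$ is negative definite on $\ker Z^T$, then $M-cZZ^T<0$ for large $c$.

Put $H=LL^T$ and $\bU=\{u\in\R^m: Du\in\im S\}$. For matrices $Y,U$ of suitable sizes and $\tau>0$ define
\begin{align*}
\Phi(Y,U)&=\tfrac12(2P^TY+DU)^TS^+(2P^TY+DU),\\
\Psi(Y,U)&=\He(AY+BU)+\Phi(Y,U),\\
Q_\tau(Y)&=\tau Y^THY+\tau^{-1}(I-Y)^TH(I-Y).
\end{align*}
The first lemma expresses the two requirements on the closed loop.

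\begin{lemma}\label{lem:cl}
Consider a feedback \eqref{fb} and let $r>0$.

(i) The feedback is structure-preserving if and only if $\im F\subset\bU$ and
\begin{equation}\label{ph}
\He(\cA)+\Phi(\Pi,F)\leq0.
\end{equation}

(ii) We have $d>r$ if and only if there is a matrix $X$ with $\cE X\geq0$ and
\begin{equation}\label{brl}
\He(X^T\cA)+r\,\Pi^TH\Pi+r\,X^T\Pi^TH\Pi X<0.
\end{equation}
\end{lemma}

\begin{proof}
(i) The quadratic form of $\cW$ is $-\xi^T\cA\xi+v^T(2P^T\Pi+DF)\xi+v^TSv$. Since $W\geq0$ gives $\im P^T\subset\im S$, it is bounded below in $v$ for every $\xi$ exactly when $\im F\subset\bU$. Minimization over $v$ then gives \eqref{ph}.

(ii) A pencil $s\cE-\cA$ is admissible exactly when its determinant has degree $\rank\cE$ and no zero with $\operatorname{Re}s\geq0$. In that case the perturbation multiplies the determinant by $\det(I-\Delta T(s))$, where $T(s)=L^T\Pi(s\cE-\cA)^{-1}\Pi^TL$ is proper and stable. Hence
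\begin{equation}\label{dT}
d^{-1}=\sup_{\omega\in\R}\|T(i\omega)\|.
\end{equation}
By the bounded real lemma for descriptor systems \cite{MasKOS}, the pencil is admissible and this supremum is less than $1/r$ if and only if \eqref{brl} has a solution with $\cE X\geq0$.
\end{proof}

The function $\Psi$ is convex in the semidefinite order and $\Psi(0,0)=0$. Part (i) with $\nu=0$ and $F=0$ gives $\Psi(I,0)\leq0$. Therefore
\begin{equation}\label{conv}
\Psi(\alpha I+\beta Y,\beta U)\leq\beta\,\Psi(Y,U)\qquad\text{for }\alpha,\beta\geq0,\ \alpha+\beta\leq1.
\end{equation}
Next we remove the controller state from \eqref{ph} and \eqref{brl}.

\begin{lemma}\label{lem:nec}
Let $r>0$.

(i) If some feedback has $d>r$, then there are $Y\in\R^{n\times n}$ and $U\in\R^{m\times n}$ with
\begin{equation}\label{free}
EY\geq0,\qquad \He(AY+BU)+r(H+Y^THY)<0.
\end{equation}
Conversely, if \eqref{free} holds with $Y$ nonsingular, then the static feedback $F=UY^{-1}$ has $d>r$.

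(ii) If some structure-preserving feedback has $d>r$, then there are matrices $Y(\tau)$ and $U(\tau)$ with $\im U(\tau)\subset\bU$ such that for all $\tau>0$
\begin{equation}\label{family}
\Psi(Y(\tau),U(\tau))+rQ_\tau(Y(\tau))<0,\qquad EY(\tau)=\sum_i\frac{\Sigma_i}{1+\kappa_i\tau}.
\end{equation}
Here the sum is finite, $\kappa_i\geq0$, $\Sigma_i\geq0$ and $\sum_i\Sigma_i=E$.
\end{lemma}

\begin{proof}
(i) A solution $X$ of \eqref{brl} is nonsingular because $\He(X^T\cA)<0$. A congruence with $X^{-1}\Pi^T$ gives \eqref{free} for $Y=\Pi X^{-1}\Pi^T$ and $U=FX^{-1}\Pi^T$. For the converse take $X=Y^{-1}$.

(ii) Add $\tau$ times \eqref{brl} to \eqref{ph}. The sum shows that $\He((I+\tau X)^T\cA)<0$, so $\Xi=(I+\tau X)^{-1}\Pi^T$ exists. Put $Y(\tau)=\Pi\Xi$ and $U(\tau)=F\Xi$. Then
\[
\Pi\cA\Xi=AY(\tau)+BU(\tau),\qquad \tau\Pi X\Xi=I-Y(\tau),
\]
and a congruence of the sum with $\Xi$ gives the inequality in \eqref{family}.

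Write $\cE=Z^TZ$ with $Z$ of full row rank. Since $\cE X\geq0$, we have $\cE X=Z^T\hat XZ$ with $\hat X\geq0$, and so $ZX=\hat XZ$. Thus $EY(\tau)=\Pi Z^T(I+\tau\hat X)^{-1}Z\Pi^T$. The spectral decomposition of $\hat X$ gives the sum in \eqref{family}.
\end{proof}

For the way back we must solve two inequalities with one unknown, and the first of them need not be strictly feasible. The next lemma extends the elimination lemma of \cite{GahA} to this situation. The idea of splitting the dual variable into terms of rank one is taken from \cite{Ran}.

\begin{lemma}\label{lem:elim}
Let $M_0,M_1$ be matrices of equal size and full row rank, let $\Gamma_0,\Gamma_1$ be symmetric, and let $\delta>0$. Suppose that
\begin{equation}\label{hyp}
\xi^T(\Gamma_0+\tau\Gamma_1)\xi\leq-\delta\tau\|\xi\|^2\qquad\text{for all }\tau>0,\ \xi\in\ker(M_0+\tau M_1).
\end{equation}
Then there is a matrix $K$ with $\Gamma_0+\He(M_0^TK)\leq0$ and $\Gamma_1+\He(M_1^TK)<0$.
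\end{lemma}

\begin{proof}
Since $M_0$ has full row rank, every $\xi\in\ker M_0$ is approximated by vectors $\xi_\tau=\xi+O(\tau)$ in $\ker(M_0+\tau M_1)$ as $\tau\to0$. Hence $\Gamma_0\leq0$ on $\ker M_0$. In the same way, $\tau\to\infty$ gives $\Gamma_1<0$ on $\ker M_1$.

Adding $\He(M_i^TK_0)$ to $\Gamma_i$ for $i=0,1$ changes neither the hypothesis nor the claim. A suitable $K_0$ turns $\Gamma_0$ into $\Pi_0\Gamma_0\Pi_0-M_0^TM_0$, where $\Pi_0$ is the orthogonal projector onto $\ker M_0$. So we may assume that $\Gamma_0\leq0$ and $\ker\Gamma_0\subset\ker M_0$. For $\xi\in\ker\Gamma_0$ we then have $\xi_\tau^T\Gamma_0\xi_\tau=O(\tau^2)$, and \eqref{hyp} shows that $\Gamma_1<0$ on $\ker\Gamma_0$.

Let the columns of $\Theta$ be an orthonormal basis of $\im\Gamma_0$, and consider $K=K'\Theta^T$. The matrix $\Gamma_0+\He(M_0^TK)$ annihilates $\ker\Gamma_0$. It therefore suffices to find $K'$ with
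\[
\Theta^T\big(\Gamma_0+\He(M_0^TK)\big)\Theta<0,\qquad \Gamma_1+\He(M_1^TK)<0.
\]
If there is none, separation of convex sets gives $Z_0,Z\geq0$, not both zero, with
\begin{equation}\label{dual}
M_0\Theta Z_0+M_1Z\Theta=0,\qquad \tr(\Theta^T\Gamma_0\Theta Z_0)+\tr(\Gamma_1Z)\geq0.
\end{equation}
Block elimination yields $Z=\Xi Z_1\Xi^T+Z_2$ with $Z_1,Z_2\geq0$, $\Theta^T\Xi=I$ and $Z_2\Theta=0$. The columns of $\Xi-\Theta$ lie in $\ker\Gamma_0$. Thus $M_0\Theta=M_0\Xi$ and $\Theta^T\Gamma_0\Theta=\Xi^T\Gamma_0\Xi$.

Two semidefinite matrices are simultaneously diagonalizable by congruence. Hence $Z_0=\sum_la_lz_lz_l^T$ and $Z_1=\sum_lb_lz_lz_l^T$ with linearly independent $z_l$, with $a_l,b_l\geq0$, and with $a_l+b_l=1$. For $\xi_l=\Xi z_l$, the relations \eqref{dual} become
\[
(a_lM_0+b_lM_1)\xi_l=0\ \text{ for all }l,\qquad
\sum_l\xi_l^T(a_l\Gamma_0+b_l\Gamma_1)\xi_l+\tr(\Gamma_1Z_2)\geq0.
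\]
Every term of the sum is negative. For $b_l>0$ this follows from \eqref{hyp} or its limit $\tau\to\infty$, and for $b_l=0$ from $\xi_l\notin\ker\Gamma_0$. Moreover, $\tr(\Gamma_1Z_2)<0$ unless $Z_2=0$. So $Z_0=0$ and $Z=0$, a contradiction.
\end{proof}

Our feedbacks are obtained by fixing the spectrum of $X$ in advance. Given nodes $\lambda_0,\dots,\lambda_{k+1}>0$, put
\[
\Lambda=\diag(\lambda_0I_n,\dots,\lambda_{k+1}I_n),\qquad \cI=[\,I_n\ \cdots\ I_n\,]^T.
\]
For the unknowns $\cY=[\,Y_0\ \cdots\ Y_{k+1}\,]$, $\cU=[\,U_0\ \cdots\ U_{k+1}\,]$ and a square matrix $\cM$ of size $(k+2)n$, consider
\begin{equation}\label{sdp}
\begin{gathered}
\cY\cI=I,\qquad EY_j\geq0\ \text{ for all }j,\qquad \im\cU\subset\bU,\qquad \cI^T\cM=A\cY+B\cU,\\
\He(\cM)+\Phi(\cY,\cU)\leq0,\qquad \He(\Lambda\cM)+r\,\cY^TH\cY+r\,\Lambda\cY^TH\cY\Lambda<0.
\end{gathered}
\end{equation}
After taking Schur complements, these conditions are linear in $\cY$, $\cU$, $\cM$ and $1/r$. Maximizing $r$ is therefore a semidefinite program.

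\begin{lemma}\label{lem:real}
Every solution of \eqref{sdp} with $r>0$ yields a structure-preserving feedback of order $(k+1)n$ with $d>r$.
\end{lemma}

\begin{proof}
Let the columns of $Z$ be a basis of $\ker\cY$. Then $\cT=[\,\cI\ \ Z\,]$ is nonsingular and $\cY\cT=\Pi$. With $\hat\cE=\diag(EY_0,\dots,EY_{k+1})$ define
\[
E_c=Z^T\hat\cE Z,\qquad F=\cU\cT,\qquad F_c=Z^T\cM\cT,\qquad X=\cT^{-1}\Lambda\cT.
\]
From $\cI^T\hat\cE=E\cY$ and $\cI^T\cM=A\cY+B\cU$ we get $\cE=\cT^T\hat\cE\cT$ and $\cA=\cT^T\cM\cT$. Also $\cE X=\cT^T\hat\cE\Lambda\cT\geq0$. A congruence with $\cT$ turns the last two inequalities of \eqref{sdp} into \eqref{ph} and \eqref{brl}.
\end{proof}

The last lemma is an approximate converse of Lemma~\ref{lem:nec}(ii). For $0<\eps<1$ let
\[
Q_\sigma^\eps(Y)=\frac{(1+\eps^2)\,Q_\sigma(Y)+2\eps\He\big(Y^TH(I-Y)\big)}{1-\eps^2}.
\]

\begin{lemma}\label{lem:suff}
For $j=0,\dots,k$ let $\mu_j\geq0$, $EY_j\geq0$ and $\im U_j\subset\bU$, and let $\sum_{j=0}^kEY_j\leq E$. Suppose that $r>0$ and that the functions
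\begin{equation}\label{pf}
\tilde Y(\sigma)=\sum_{j=0}^k\frac{Y_j}{1+\mu_j\sigma},\qquad \tilde U(\sigma)=\sum_{j=0}^k\frac{U_j}{1+\mu_j\sigma}
\end{equation}
satisfy $\Psi(\tilde Y(\sigma),\tilde U(\sigma))+rQ_\sigma^\eps(\tilde Y(\sigma))<0$ for all $\sigma\in[\eps,1/\eps]$. Then \eqref{sdp} is solvable for the nodes
\begin{equation}\label{nodes}
\lambda_j=\frac{\mu_j+\eps}{1+\eps\mu_j}\quad(j=0,\dots,k),\qquad \lambda_{k+1}=\frac1\eps.
\end{equation}
\end{lemma}

\begin{proof}
Set $Y_{k+1}=I-\sum_{j\leq k}Y_j$ and $U_{k+1}=-\sum_{j\leq k}U_j$. Choose $M_0$ of full row rank with $\ker M_0=\im\cI$, and let $M_1=M_0\Lambda$. For every $K$, the matrix
\[
\cM=\cY^T(A\cY+B\cU)+M_0^TK
\]
satisfies the first line of \eqref{sdp}. The second line takes the form in Lemma~\ref{lem:elim}, with $\Gamma_0,\Gamma_1$ the two left-hand sides for $K=0$. It remains to verify \eqref{hyp}.

For $\tau>0$ the kernel of $M_0+\tau M_1$ is the range of $\Xi=(I+\tau\Lambda)^{-1}\cI$. Put $V=\cY\Xi$. As $\tau\cY\Lambda\Xi=I-V$, we have
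\begin{equation}\label{comp}
\Xi^T(\Gamma_0+\tau\Gamma_1)\Xi=\Psi(V,\cU\Xi)+rQ_\tau(V).
\end{equation}
Define
\[
\sigma=\frac{\tau+\eps}{1+\eps\tau}\in[\eps,1/\eps],\qquad \alpha=\frac{\eps}{\tau+\eps},\qquad \beta=\frac{(1-\eps^2)\tau}{(\tau+\eps)(1+\eps\tau)}.
\]
Direct substitution gives
\[
\alpha+\beta=\frac1{1+\eps\tau},\qquad \frac1{1+\lambda_{k+1}\tau}=\alpha,\qquad \frac1{1+\lambda_j\tau}=\alpha+\frac{\beta}{1+\mu_j\sigma}\quad(j\leq k).
\]
Hence $V=\alpha I+\beta\tilde Y(\sigma)$ and $\cU\Xi=\beta\tilde U(\sigma)$. For $p\in\R^n$ let $a=L^T\tilde Y(\sigma)p$ and $b=L^Tp-a$. Then
\[
L^TVp=\frac{a}{1+\eps\tau}+\frac{\eps b}{\tau+\eps},\qquad
L^T(I-V)p=\tau\Big(\frac{\eps a}{1+\eps\tau}+\frac{b}{\tau+\eps}\Big).
\]
Expanding the squares shows that $Q_\tau(V)=\beta Q_\sigma^\eps(\tilde Y(\sigma))$. By \eqref{conv}, the hypothesis and the compactness of $[\eps,1/\eps]$, the matrix \eqref{comp} is at most $-\delta\beta I$ for some $\delta>0$ independent of $\tau$. Finally, $\beta\geq(1-\eps^2)\tau/(1+\tau)^2$ and $(1+\tau)\|\Xi\|$ is bounded. This gives \eqref{hyp} with a new constant.
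\end{proof}

\section{Main Results}\label{sec:main}

We begin with a characterization of $\dph$ by inequalities of size $n$. Let $\hat d$ be the supremum of all $r>0$ for which there are $Y\in\R^{n\times n}$ and $U\in\R^{m\times n}$ with
\begin{equation}\label{lmi}
0\leq EY\leq E,\qquad \im U\subset\bU,\qquad \Psi(Y,U)+rQ_1(Y)<0.
\end{equation}
For $D=0$ we have $\Phi=0$ and $\bU=\R^m$. The essential difference from the unrestricted condition \eqref{free} is then the upper bound $EY\leq E$.

\begin{theorem}\label{thm:four}
For every pH descriptor system \eqref{sys} and every $L$,
\[
\tfrac14\hat d\leq d_n\leq\dph\leq\hat d.
\]
\end{theorem}

\begin{proof}
The last inequality is Lemma~\ref{lem:nec}(ii) with $\tau=1$. For the first, let \eqref{lmi} hold and take $\eps=\frac12$. With $a=L^TYp$ and $b=L^Tp-a$,
\[
p^TQ_\sigma^{\eps}(Y)p=\tfrac53\big(\sigma\|a\|^2+\sigma^{-1}\|b\|^2\big)+\tfrac83a^Tb.
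\]
At $\sigma=2$ this equals $4(\|a\|^2+\|b\|^2)-\frac23\|a-2b\|^2-\frac12\|b\|^2$. At $\sigma=\frac12$ the roles of $a$ and $b$ are exchanged. By convexity in $\sigma$ we get $Q_\sigma^\eps(Y)\leq4Q_1(Y)$ on $[\frac12,2]$.

Lemma~\ref{lem:suff} therefore applies at the level $r/4$, with $k=0$, $\mu_0=0$, $Y_0=Y$ and $U_0=U$. Lemma~\ref{lem:real} gives a structure-preserving feedback of order $n$ with $d>r/4$.
\end{proof}

We turn to Question 1 and assume that $\im L=\im E$. Let $n_1=\rank E\geq1$, let $0<h_1\leq\dots\leq h_{n_1}$ be the nonzero eigenvalues of $E^+H$, and put
\[
\chi=\Big(\frac{h_1+\dots+h_{n_1}}{h_1}\Big)^{1/2}.
\]
Then $\chi=\sqrt{\|E\|\tr E^{-1}}$ if $E>0$ and $L=I$, and $\chi=\sqrt{\rank E}$ if $L=E^{1/2}$. Replacing $(E,A,B,C,L)$ by $(Z^TEZ,Z^TAZ,Z^TB,CZ,Z^TL)$ with $Z$ nonsingular preserves the pH form and the numbers $\dfr$, $\dph$ and $d_\nu$. In the next two proofs we may thus assume that
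\begin{equation}\label{normal}
E=\diag(I_{n_1},0),\qquad H=\diag(H_1,0),\qquad H_1=\diag(h_1,\dots,h_{n_1}).
\end{equation}

\begin{theorem}\label{thm:price}
Let \eqref{sys} be a pH descriptor system with $D=0$ and $E\neq0$, and let $\im L=\im E$. Then
\[
d_n\leq\dph\leq\dfr\leq10\,\chi\,d_n.
\]
\end{theorem}

\begin{proof}
Only the last inequality needs proof. Let $0<\rho<\dfr$ and $0<r<2\rho/(5\chi)$. By Theorem~\ref{thm:four} it suffices to solve \eqref{lmi}.

We first remove the input and the algebraic variables. Partition $A=[\,A_1\ \ A_2\,]$ and $p=(p_1,p_2)$ according to \eqref{normal}, and let $\cK=\ker[\,A_2\ \ B\,]^T$. Take a solution of \eqref{free} at the level $\rho$. The first block row of $Y$ is $[\,\hat Y\ \ 0\,]$ with $\hat Y\geq0$, and
\[
2p^TA_1\hat Yp_1+\rho\,p_1^T(H_1+\hat YH_1\hat Y)p_1<0\qquad\text{for }0\neq p\in\cK.
\]
Hence $p\mapsto p_1$ maps $\cK$ bijectively onto a subspace $\cK_1\subset\R^{n_1}$. Choose a square matrix $\hat A$ with $p^TA_1=p_1^T\hat A$ for all $p\in\cK$. Then $p_1^T\hat Ap_1=p^TAp\leq0$ for these $p$, so
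\begin{equation}\label{red}
\He(\hat A)\leq0,\qquad \He(\hat A\hat Y)+\rho(H_1+\hat YH_1\hat Y)<0\qquad\text{on }\cK_1.
\end{equation}
We claim that there is a symmetric matrix $K$ with
\begin{equation}\label{claim}
\|K\|\leq1,\qquad \He(\hat AK)+r(H_1+KH_1K)<0\quad\text{on }\cK_1.
\end{equation}
Given $K$, let $Y$ have the block rows $[\,\frac12(I+K)\ \ 0\,]$ and $-cA_2^T$, and let $U=-cB^T$. Then $0\leq EY\leq E$ and $Q_1(Y)=\frac12\diag(H_1+KH_1K,0)$. By \eqref{red} and \eqref{claim}, the matrix $\Psi(Y,U)+rQ_1(Y)$ is negative definite on $\cK$. It depends on $c$ only through the term $-2c(A_2A_2^T+BB^T)$. By Finsler's lemma, \eqref{lmi} holds for large $c$.

Suppose that the claim is false. Put $\theta=\tr H_1$ and $\cL(Z)=\hat A^TZ+Z\hat A$. Consider the compact convex set of all $Z\geq0$ with $\im Z\subset\cK_1$ and $\tr(ZH_1)=2\theta$. The matrix in \eqref{claim} is convex in $K$, so the minimax theorem gives one $Z$ in this set with
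\begin{equation}\label{cert}
\tr(\cL(Z)K)+2r\theta+r\tr(ZKH_1K)\geq0\qquad\text{for all }K=K^T,\ \|K\|\leq1.
\end{equation}

We now suppress the small eigenvalues of $Z$. Let
\[
\Theta=(I+Z)^{-1},\qquad Z_1=Z\Theta=I-\Theta,\qquad Z_2=Z-Z_1=ZZ_1.
\]
The matrices $Z_1$ and $Z_2$ are semidefinite with range in $\cK_1$. Since $Z_1\leq I$, we have $\tr(Z_2H_1)\geq\theta$. The pH structure enters through the identity
\[
\cL(Z_1)-\Theta\cL(Z)\Theta=Z_1\He(\hat A)Z_1\leq0,
\]
which implies $\cL(Z)-\Theta\cL(Z)\Theta\leq\cL(Z_2)$. Define
\[
K_0=\hat Y-\Theta\hat Y\Theta,\qquad \gamma=\big(\tr(Z_2\hat YH_1\hat Y)\big)^{1/2}.
\]
Using first $\hat Y\geq0$ and then \eqref{red}, we obtain
\begin{equation}\label{gain}
\tr(\cL(Z)K_0)\leq\tr(\cL(Z_2)\hat Y)\leq-\rho(\theta+\gamma^2).
\end{equation}

To estimate $K_0$, use an orthonormal eigenbasis of $Z$ with eigenvalues $z_i$, and put $g_i=z_i/(1+z_i)$. If $y_{ij}$ are the entries of $\hat Y$ in this basis, then those of $K_0$ are $c_{ij}y_{ij}$, where $c_{ij}=g_i+g_j-g_ig_j\in[0,1]$. We have $g_i\leq z_i$, and $g_i$ increases with $z_i$. Therefore
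\begin{align*}
c_{ij}^2&\leq2(g_i^2+g_j^2)\leq2(z_ig_i+z_jg_j),\\
c_{ij}^2(z_i+z_j)&\leq(g_i+g_j)(z_i+z_j)\leq2(z_ig_i+z_jg_j).
\end{align*}
Moreover $\sum_{i,j}y_{ij}^2(z_ig_i+z_jg_j)=2\tr(Z_2\hat Y^2)\leq2\gamma^2/h_1$. It follows that
\[
\|K_0\|^2\leq\tr K_0^2\leq\frac{4\gamma^2}{h_1},\qquad \tr(ZK_0^2)\leq\frac{2\gamma^2}{h_1}.
\]

By \eqref{gain} we have $K_0\neq0$, and hence $\gamma>0$. The matrix $K=\sqrt{h_1}\,K_0/(2\gamma)$ satisfies
\[
\|K\|\leq1,\qquad \tr(\cL(Z)K)\leq-\rho\sqrt{h_1\theta},\qquad \tr(ZKH_1K)\leq\tfrac12\|H_1\|\leq\tfrac12\theta.
\]
Now \eqref{cert} gives $\rho\sqrt{h_1\theta}\leq\frac52r\theta$, that is, $\rho\leq\frac52\chi r$. This contradicts the choice of $r$.
\end{proof}

The assumption $D=0$ cannot be dropped. For the scalar system with $E=B=C=L=1$, $A=0$ and $D>0$ we have $\dfr=\infty$. On the other hand, $\Psi=2U+\frac12DU^2\geq-2/D$ and $Q_1\geq\frac12$, so $\hat d\leq4/D$. The structure-preserving feedback $F=-4/D$ attains this value. The upper bound in Theorem~\ref{thm:four} is therefore attained as well.

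The next theorem shows that neither the factor $\chi$ nor the order $n$ in Theorem~\ref{thm:price} can be reduced substantially, whatever the energy matrix.

\begin{theorem}\label{thm:sharp}
Let $E\geq0$ have rank $n_1\geq2$, and let $\im L=\im E$. There are single-input pH systems with this $E$ and with $D=0$, depending on a parameter $\eta>0$, such that $0<\dph<\infty$ for small $\eta$ and
\[
\liminf_{\eta\to0}\frac{\dfr}{\dph}\geq\frac12\sqrt{\chi^2-1}>\frac\chi3.
\]
If $n_1\geq3$, then also $d_{n_1-3}/\dph\to0$ as $\eta\to0$.
\end{theorem}

\begin{proof}
Assume \eqref{normal} and write $H_1=\diag(h_1,H_2)$. Let $\Omega$ be a real skew-symmetric matrix of size $n_1-1$ whose eigenvalues $i\omega_j$ are simple and at mutual distance at least $4$. Choose an orthonormal basis of eigenvectors $\phi_j$ that is closed under conjugation. The vector $b=\sum_j(\phi_j^*H_2\phi_j)^{1/2}\phi_j$ is real, and
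\[
|\phi_j^*b|^2=\phi_j^*H_2\phi_j,\qquad \|b\|^2=\tr H_2=h_1(\chi^2-1).
\]
Partition $x=(x_1,x_2,x_3)$ into blocks of sizes $1$, $n_1-1$ and $n-n_1$, and take
\[
A=\bm{0&-\eta b^T&0\\ \eta b&\Omega&0\\0&0&-I},\qquad B=C^T=e_1,
\]
where $e_1$ is the first unit vector. If the first $n_1$ rows of $Y$ are $\left[\begin{smallmatrix}y_0&w^T&0\\w&Y_2&0\end{smallmatrix}\right]$ with $Y_2$ symmetric, then the $(2,2)$ block of $\He(AY+BU)$ is
\begin{equation}\label{block}
\eta\He(bw^T)+\Omega Y_2-Y_2\Omega.
\end{equation}

We first bound $\dph$ from above. In a solution of \eqref{lmi}, the condition $0\leq EY\leq E$ forces $\|w\|\leq\frac12$. The trace of \eqref{block} is thus at least $-\eta\|b\|$. Since $Q_1(Y)\geq\frac12H$, the trace of the $(2,2)$ block in \eqref{lmi} gives $\frac r2\|b\|^2<\eta\|b\|$. By Theorem~\ref{thm:four},
\begin{equation}\label{up}
\dph\leq2\eta/\|b\|.
\end{equation}

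Next we bound $\dfr$ from below. Fix $0<t<1$ and let $M=tH_2+(t-2)bb^T$. Then $\phi_j^*M\phi_j<0$ for all $j$. Because the $\omega_j$ are distinct, there is a real symmetric $Y_*$ with
\[
M+\Omega Y_*-Y_*\Omega=\sum_j(\phi_j^*M\phi_j)\,\phi_j\phi_j^*<0.
\]
After adding a multiple of $I$ we have $Y_*>0$. Choose
\[
w=-\frac{b}{\sqrt{h_1}},\qquad Y_2=\frac{\eta Y_*}{\sqrt{h_1}},\qquad r=\frac{t\eta}{\sqrt{h_1}}.
\]
Let the last block row of $Y$ be $[\,0\ \ 0\ \ I\,]$, and take $y_0$ so large that $Y>0$. The $(2,2)$ block in \eqref{free} equals
\[
\frac{\eta}{\sqrt{h_1}}\big(M+\Omega Y_*-Y_*\Omega+O(\eta^2)\big),
\]
which is negative definite for small $\eta$. The $(3,3)$ block is $-2I$ and the $(2,3)$ block is zero. By Finsler's lemma, \eqref{free} holds for $U=-cB^T$ with large $c$. So $\dfr\geq t\eta/\sqrt{h_1}$ for small $\eta$.

Together with \eqref{up} and $t\to1$, this proves the bound on $\dfr/\dph$. The inequality $\frac12\sqrt{\chi^2-1}>\chi/3$ holds because $\chi^2\geq2$. Theorem~\ref{thm:price} also gives $\dph\geq c'\eta$ for small $\eta$, with a constant $c'>0$.

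It remains to show that $d_{n_1-3}=O(\eta^2)$. Take a structure-preserving feedback of order $\nu\leq n_1-3$ with admissible closed loop. The matrix $\He(\cA)\leq0$ has a zero diagonal block for $x_2$, so its whole block column for $x_2$ vanishes. Hence the feedback does not use $x_2$.

Let $s\cE_1-\cA_1$ be the principal subpencil that belongs to $\zeta=(x_1,x_c)$. For $\operatorname{Re}s>0$ we have
\[
\operatorname{Re}\zeta^*(s\cE_1-\cA_1)\zeta\geq|x_1|^2\operatorname{Re}s.
\]
A null vector $\zeta$ would thus have $x_1=0$. Padded with zeros, it would be a null vector of $s\cE-\cA$, which is impossible. So $f(s)=e_1^T(s\cE_1-\cA_1)^{-1}e_1$ is a rational function of degree at most $n_1-2$. The same inequality gives $|f(s)|\leq1/\operatorname{Re}s$ for $\operatorname{Re}s>0$.

Among the $n_1-1$ disjoint discs $|s-i\omega_j|<2$ there is one without a pole of $f$. For this $j$ write $f=f_1/f_2$ with coprime polynomials and $f_2(i\omega_j)=1$. On the segment $i\omega_j+[1,2]$ we have $|f_2|\leq2^n$, and hence $|f_1|\leq2^n$. All norms on the polynomials of degree at most $n$ are equivalent, so $|f(i\omega_j)|\leq c(n)$ with a constant that depends only on $n$.

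The diagonal block of $(s\cE-\cA)^{-1}$ for $x_2$ is the inverse of $sI-\Omega+\eta^2f(s)bb^T$. At $s=i\omega_j$ the latter matrix maps $\phi_j$ to a vector of norm at most $c(n)\eta^2\|b\|^2$. By \eqref{dT} we get $d\leq c(n)\eta^2\|b\|^2/h_1$, uniformly in the feedback.
\end{proof}

For Question 2 we return to arbitrary systems \eqref{sys}. The factor $4$ of Theorem~\ref{thm:four} can be brought as close to $1$ as desired, with nodes that do not depend on the system. The pH structure is still preserved exactly.

\begin{theorem}\label{thm:approx}
For an integer $k\geq2$ let $\eps=1/k$, $q=k^{4/k}$, $\mu_0=0$ and $\mu_j=q^{\,j-(k+1)/2}$ for $j=1,\dots,k$. Let $r_k$ be the supremum of all $r>0$ for which \eqref{sdp} is solvable with the nodes \eqref{nodes}. Then, for every pH descriptor system \eqref{sys} and every $L$,
\[
r_k\leq d_{(k+1)n}\leq\dph\leq c_kr_k,\qquad c_k=\frac{k+1}{k-1}\Big(k^{2/k}+\frac1k\Big)=1+O\Big(\frac{\log k}{k}\Big).
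\]
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:real}. For the last, let $0<r<\dph$ and take $Y(\tau)$ and $U(\tau)$ from Lemma~\ref{lem:nec}(ii). We average them with the weights of the $q$-Bernstein operator of Lupa\c s \cite{Lup}, used here with geometric sampling points. Define
\[
\pi(\sigma)=\prod_{j=1}^k(1+\mu_j\sigma)=\sum_{l=0}^ka_l\sigma^l,\qquad w_l(\sigma)=\frac{a_l\sigma^l}{\pi(\sigma)},\qquad \tau_l=q^{\,l-k/2},
\]
and put $\tilde Y(\sigma)=\sum_lw_l(\sigma)Y(\tau_l)$ and $\tilde U(\sigma)=\sum_lw_l(\sigma)U(\tau_l)$. For $\sigma>0$ the weights are positive and sum to one. Partial fractions bring $\tilde Y$ and $\tilde U$ into the form \eqref{pf}, with $\im U_j\subset\bU$.

We first check that $EY_j\geq0$ and $\sum_jEY_j\leq E$. By \eqref{family} it suffices to show, for every $\kappa\geq0$, that the coefficients in
\[
\sum_{l=0}^k\frac{w_l(\sigma)}{1+\kappa\tau_l}=\sum_{j=0}^k\frac{\gamma_j}{1+\mu_j\sigma}
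\]
are nonnegative with sum at most one. The value at $\sigma=0$ gives $\sum_j\gamma_j\leq1$, and the limit $\sigma\to\infty$ gives $\gamma_0>0$. For $\kappa=0$ all other coefficients vanish.

For $\kappa>0$ write the left-hand side as $g/\pi$. The polynomial $g$ has degree $k$, and
\[
g(0)>0,\qquad g(\sigma)+\kappa\tau_0\,g(q\sigma)=\pi(\sigma).
\]
Let $s_j=-1/\mu_j$ for $j\geq1$ and $s_0=qs_1$. Then $s_0<\dots<s_k<0$ and $g(s_j)=-\kappa\tau_0\,g(s_{j-1})$. These $k+1$ values cannot all vanish, so they alternate strictly in sign. Thus all zeros of $g$ lie in $(s_0,s_k)$, and $g(s_j)$ has the sign $(-1)^{k-j}$. For $j\geq1$ it follows that
\[
\gamma_j=g(s_j)\Big/\prod_{1\leq i\leq k,\ i\neq j}(1-\mu_i/\mu_j)>0.
\]

Next we estimate the effect of the averaging. Let $\sigma\in[\eps,1/\eps]$. The quotients below telescope, and $q^{-k/2}=\eps^2$. Hence
\begin{align*}
\sum_lw_l\tau_l&=\eps^2\frac{\pi(q\sigma)}{\pi(\sigma)}=\eps^2\,\frac{1+q\mu_k\sigma}{1+\mu_1\sigma}\leq\sqrt q\,\sigma+\eps^2\leq(\sqrt q+\eps)\,\sigma,\\
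\sum_l\frac{w_l}{\tau_l}&=\eps^{-2}\frac{\pi(\sigma/q)}{\pi(\sigma)}=\eps^{-2}\,\frac{1+\mu_1\sigma/q}{1+\mu_k\sigma}\leq\frac{\sqrt q}{\sigma}+\eps^2\leq\frac{\sqrt q+\eps}{\sigma}.
\end{align*}
The Cauchy--Schwarz inequality, applied to each of the two terms of $Q_\sigma$, gives
\[
Q_\sigma(\tilde Y(\sigma))\leq(\sqrt q+\eps)\sum_lw_lQ_{\tau_l}(Y(\tau_l)).
\]
Since $\He(Y^TH(I-Y))\leq Q_\sigma(Y)$ for every $Y$, we also have $Q_\sigma^\eps\leq\frac{1+\eps}{1-\eps}Q_\sigma$. By the convexity of $\Psi$ and \eqref{family},
\[
\Psi(\tilde Y(\sigma),\tilde U(\sigma))+\frac r{c_k}Q_\sigma^\eps(\tilde Y(\sigma))\leq\sum_lw_l\Big(\Psi(Y(\tau_l),U(\tau_l))+rQ_{\tau_l}(Y(\tau_l))\Big)<0.
\]
Lemma~\ref{lem:suff} now yields $r_k\geq r/c_k$.
\end{proof}

The distance to non-passivity is much simpler, and static feedback is already optimal for it. The proof is the argument of \cite{ChuM} for strict passivity, applied to a shifted matrix $W$.

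\begin{theorem}\label{thm:pass}
Let \eqref{sys} be a pH descriptor system, and let the columns of $Z$ be an orthonormal basis of $\ker[\,-B^T\ \ D^T\,]$. The maximum of $\lambda_{\min}(\cW)$ over all feedbacks \eqref{fb} is
\[
\rho=\min\{\lambda_{\min}(S),\ \lambda_{\min}(Z^TWZ)\}.
\]
It is attained by $F=0$ if $S$ is singular, and otherwise by the structure-preserving static feedback
\[
F=-2D^{-1}\big(P^T+(S-\rho I)D^{-T}B^T\big).
\]
\end{theorem}

\begin{proof}
For $x_c=0$ and $z=(x,v)$, the quadratic form of $\cW$ equals
\[
z^TWz+(D^Tv-B^Tx)^TF\Pi^Tx.
\]
The second term vanishes for $x=0$ and for $z\in\im Z$. Hence $\lambda_{\min}(\cW)\leq\rho$. If $S$ is singular, then $\rho=0$ and $F=0$ is optimal.

If $S>0$, then $D$ is nonsingular. Every $z$ can then be written as $z_0+(0,v_0)$ with $z_0=(x,D^{-T}B^Tx)\in\im Z$. For a static feedback,
\begin{align*}
z^T(\cW-\rho I)z={}&z_0^T(W-\rho I)z_0+v_0^T(S-\rho I)v_0\\
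&+v_0^T\big(2P^T+2(S-\rho I)D^{-T}B^T+DF\big)x.
\end{align*}
The first two terms are nonnegative, and the stated $F$ removes the third.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Without feedthrough, preserving the pH structure is no obstacle to stabilization, but it can reduce the attainable robustness. For perturbations with $\im L=\im E$ and $\rank E\geq2$, the worst-case loss in the complex distance to instability lies between $\chi/3$ and $10\chi$. Dynamic feedback of order $n$ keeps the loss within this bound, while order at most $\rank E-3$ admits no bound at all. For every pH descriptor system, the semidefinite programs \eqref{sdp} give structure-preserving dynamic feedbacks that are optimal up to any prescribed factor larger than one. The distance to non-passivity for the given Hamiltonian is maximized by an explicit static feedback.

We have not determined the static optimum $d_0$ of a given system. Theorem~\ref{thm:sharp} shows only that it can be arbitrarily small compared with $\dph$. The best constants in Theorems~\ref{thm:four} and~\ref{thm:price} are not known. It also remains to treat real perturbations, perturbations of $E$, and the structure-preserving perturbations of \cite{BenMPS1,BenMPS2,MehMS}.

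\begin{thebibliography}{99}

\bibitem{BeaMV} C.~Beattie, V.~Mehrmann, and P.~Van Dooren. Robust port-Hamiltonian representations of passive systems. \emph{Automatica}, 100:182--186, 2019.

\bibitem{BenMPS1} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Computation of structured stability radii for dissipative-Hamiltonian systems. arXiv:2511.14935, 2025.

\bibitem{BenMPS2} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma. Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems. arXiv:2605.13891, 2026.

\bibitem{BenPV} P.~Benner, A.~Prajapati, and P.~Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.

\bibitem{BreK} T.~Breiten and A.~Karsai. Structure-preserving $H_\infty$ control for port-Hamiltonian systems. arXiv:2206.08706, 2022.

\bibitem{ChuM} D.~Chu and V.~Mehrmann. Asymptotic stability and strict passivity of port-Hamiltonian descriptor systems via state feedback. arXiv:2406.08994, 2024.

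\bibitem{ChuMout} D.~Chu and V.~Mehrmann. Stabilization of linear port-Hamiltonian descriptor systems via output feedback. arXiv:2403.18967, 2024.

\bibitem{GahA} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. \emph{Internat. J. Robust Nonlinear Control}, 4:421--448, 1994.

\bibitem{GieJH} A.~Gie{\ss}ler, P.~Jan\'e-Soneira, and S.~Hohmann. Towards optimal passive feedback control of LTI systems under LQR performance. arXiv:2604.14854, 2026.

\bibitem{HinPT} D.~Hinrichsen, A.~J. Pritchard, and S.~B. Townley. Riccati equation approach to maximizing the complex stability radius by state feedback. \emph{Internat. J. Control}, 52:769--794, 1990.

\bibitem{Lup} A.~Lupa\c s. A $q$-analogue of the Bernstein operator. \emph{Seminar on Numerical and Statistical Calculus, University of Cluj-Napoca}, 9:85--92, 1987.

\bibitem{MasKOS} I.~Masubuchi, Y.~Kamitane, A.~Ohara, and N.~Suda. $H_\infty$ control for descriptor systems: a matrix inequalities approach. \emph{Automatica}, 33:669--673, 1997.

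\bibitem{MehMS} C.~Mehl, V.~Mehrmann, and P.~Sharma. Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations. \emph{SIAM J. Matrix Anal. Appl.}, 37:1625--1654, 2016.

\bibitem{MehU} V.~Mehrmann and B.~Unger. Control of port-Hamiltonian differential-algebraic systems and applications. \emph{Acta Numerica}, 32:395--515, 2023.

\bibitem{MehV} V.~Mehrmann and P.~Van Dooren. Optimal robustness of port-Hamiltonian systems. \emph{SIAM J. Matrix Anal. Appl.}, 41:134--151, 2020.

\bibitem{Ran} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28:7--10, 1996.

\bibitem{Sch} C.~Scherer. Multiobjective $H_2/H_\infty$ control. \emph{IEEE Trans. Automat. Control}, 40:1054--1062, 1995.

\bibitem{SchGC} C.~Scherer, P.~Gahinet, and M.~Chilali. Multiobjective output-feedback control via LMI optimization. \emph{IEEE Trans. Automat. Control}, 42:896--911, 1997.

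\bibitem{ShiZ} S.~Shi and J.~Zhang. Coefficient-level output-feedback stabilization of linear port-Hamiltonian descriptor systems. arXiv:2512.23203, 2025.

\end{thebibliography}

\end{document}
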